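# Model-free Time-Optimal Control Synthesis with Training Past the Deadline

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model-free algorithms for reaching a target within a deadline T commonly stop every training episode after T steps. We ask what this rule costs. Consider unknown deterministic dynamics with n states and k actions, initial states that arrive one at a time, and training episodes that may overrun the deadline by Δ steps. A learner that stores the dynamics needs at most nk episodes and no overrun. We show that a learner without room for the dynamics needs Θ̃(nk(1 + T/(Δ+1))) episodes, when 2 log n ≤ T and kT² ≤ n^{1/3}. The upper bound is attained with O(1) words per state and exactly time-optimal controllers. The lower bound is unconditional and holds even with memory equal to a small constant fraction of the model's size. Thus episodes that are 1% longer reduce the cost from Θ(nkT) to O(nk log² n), although no successful trajectory uses the extra steps. If the initial states are independent and identically distributed, no overrun is needed.**

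## I. Introduction

A deadline tells a controller when its task has failed, and it seems harmless to let it also tell a learner when to stop a trial. Liu et al. [1] do so in SPT-DGPQ, their model-free algorithm for safe and Probably Approximately Correct (PAC) time-optimal reaching. Their dynamics are deterministic, a trajectory longer than T counts as a failure, and each training episode is cut off after T steps.

Consider a rescue robot that is sent into the same site from one entrance after another. It may rehearse before each mission, but it cannot store a complete model of the site. A rehearsal that continues past the deadline says nothing more about the current mission. Should the robot ever run one?

We show that it should, and we determine how much the extra steps are worth. Following Strehl et al. [2], we define "model-free" by memory. A deterministic model with $n$ states and $k$ actions takes about $nk\log n$ bits, and a model-free learner must keep much less. We work with finite state spaces, where memory can be counted.

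Our contributions are as follows:

1) We propose *Safe Time-Optimal Overrun Search (STOS)*. It uses $O(n)$ words, always returns exactly time-optimal controllers, and needs $O(nk(1+T/(\Delta+1))\log^2 n)$ expected episodes of length at most $T+\Delta$ (Theorem 1).
2) For $J$ i.i.d. initial states, STOS needs only $O(nk\log n\log(J+1))$ expected episodes with no overrun (Theorem 2). This covers the uniform resets used in [1].
3) For initial states in a prescribed order, we prove a lower bound that matches Theorem 1 within $O(\log^2 n)$ for every $\Delta$, and within a constant for $\Delta=0$ (Theorem 3).

| Method | Memory | Episode length | Episodes |
|---|---|---|---|
| Storing the model | $O(nk)$ words | $T$ | $\le nk$ |
| Real-time search, Q-learning [3], [4] | $O(n)$, $O(nk)$ words | $T$ | $O(nkT)$ |
| STOS (ours) | $O(n)$ words | $T+\Delta$ | $\tilde O\big(nk(1+\frac{T}{\Delta+1})\big)$ |
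| Any learner (ours) | $\le 10^{-5}nk\log n$ bits | $T+\Delta$ | $\Omega\big(nk(1+\frac{T}{\Delta+1})\big)$ |

TABLE I: Total training episodes over a worst-case sequence of initial states.

Section II reviews related work, Section III collects tools, and Section IV states the problem. Section V presents STOS, Section VI proves the lower bound, and Section VII concludes.

## II. Related Works

Our problem comes from [1], which treats continuous state spaces and does not study memory or the effect of the cutoff. We use its formulation but none of its results. Pardo et al. [5] study how time limits should enter value updates. Jin et al. [6] analyze Q-learning with adversarial initial states, but their lower bound does not involve memory. The separations between model-based and model-free learning in [7], [8] restrict the learner's function class or compare particular algorithms. Ours restricts only the number of stored bits.

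Small-memory learning of deterministic systems goes back to real-time search [3] and the analysis of Q-learning by Koenig and Simmons [4]. Each integer value can rise about $T$ times, which gives the factor $T$ in Table I. STOS borrows the value update of Adaptive A* [9] and the backup over a local search region of Koenig and Sun [10]. It chooses that region by Awerbuch's ball growing [11]. It bounds repeated work by counting records in a random order, as in Cohen's least-element lists [12].

Even with a simulator, the best bound we know from earlier techniques for computing all reaching times in $O(n)$ words is $\tilde O(nk\min\{T,\sqrt n\})$ transitions. It follows from value iteration and the path sampling of [13]. Our Lemma 1 reduces this to $O(nk\log n)$.

Our hard instances use paths of staggered lengths, a device from conditional lower bounds for dynamic shortest paths [14], [15]. Here the system never changes, and the cutoff alone hides information. The closest unconditional result we know is by Chakraborty, Kamma and Larsen [16]. With $s$ side bits, $N\le s\le N^2/4$, a Boolean $N\times N$ matrix-vector product needs $\Omega(N^3/s)$ probes. That bound weakens as $s$ grows. We need a constant fraction of all cells to be probed even when the side information is a constant fraction of the input, and Lemma 2 provides this for a different search problem.

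To our knowledge, the dependence of the sample complexity on the overrun has not been studied before.

## III. Preliminaries

Logarithms and entropies are in base 2, and $[r]=\{1,\dots,r\}$.

### A. Consistent Heuristics and A*

A *scan* of a vertex in a directed graph lists its successors one at a time. Suppose that $\ell(x)\le 1+\ell(y)$ on every edge $x\to y$. Let $g(x)$ be the distance from a source $v$, and call $g(x)+\ell(x)$ the *key* of $x$.

A* is Dijkstra's algorithm for the nonnegative lengths $1+\ell(y)-\ell(x)$. It scans each reachable vertex once, in nondecreasing order of key. When it scans $x$, it holds a shortest path from $v$ to $x$. It stores $O(1)$ words per vertex.

### B. Entropy and Sampling

For a distribution $\mu$ on $w$ points, let $\operatorname{def}(\mu)=\log w-H(\mu)$. For every $K>1$,
$$\sum_z\min\{\mu(z),K/w\}\ \ge\ 1-\frac{\operatorname{def}(\mu)+1}{\log K}.\tag{1}$$
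Indeed, $\operatorname{def}(\mu)=\sum_z\mu(z)\log(w\mu(z))$, and every term is at least $-1/w$. So the points with $\mu(z)>K/w$ have total mass at most $(\operatorname{def}(\mu)+1)/\log K$.

Next, let $Y$ be a uniform $y$-element subset of $[w]$. By Hoeffding [17], the centered average over $Y$ of a function with values in $[0,K]$ has moment generating function at most $\exp(t^2K^2/(8y))$. The usual maximal inequality then gives, for any $2^r$ such functions $\phi$,
$$\mathbb E\max_\phi\Big(\frac1w\sum_{z\in[w]}\phi(z)-\frac1y\sum_{z\in Y}\phi(z)\Big)\le K\sqrt{r/y}.\tag{2}$$

## IV. Problem Formulation

### A. Motivating Example

Suppose that all entrances lead to a large hall, and that many long corridors lead out of it. Each new entrance is slightly closer to the hall than the previous one. The robot can therefore see slightly farther down the corridors, and it finds that a few more of them end at the target.

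It must now work out how to cross the hall to one of these corridors. A robot with a model looks this up, while a robot without one may have to search the hall again. Had it looked farther down the corridors earlier, one search could have served many missions.

### B. Assumptions

The state space $S$ has $n\ge2$ elements and the action space $A$ has $k\ge2$. The dynamics $f:S\times A\to S$ are unknown. The sets $S_{target}\subset S_{safe}\subset S$ are known, and we write $S^\circ=S_{safe}\setminus S_{target}$. A trajectory ends when it leaves $S^\circ$. A safety margin as in [1] is modeled by removing the margin from $S_{safe}$.

The deadline $T\ge1$ and the overrun $\Delta\ge0$ are integers. A word has $O(\log(nkT))$ bits.

### C. Problem Statement

**Definition 1** (Target reaching time [1])**.** *For a policy $\pi$, $t^\pi_{rec}(s)$ is the number of steps in which $\pi$ safely reaches $S_{target}$ from $s$, if this number is at most $T$. Otherwise it is $\infty$. Let $t^*_{rec}(s)=\min_\pi t^\pi_{rec}(s)$.*

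**Definition 2** (Learning with overrun $\Delta$)**.** *Initial states $v_1,v_2,\dots\in S^\circ$ are revealed one at a time. In mission $i$, the learner runs any number of episodes from $v_i$, each of at most $T+\Delta$ steps, and then outputs a policy $\pi_i$. Its cost is the total number of episodes. It has memory $M$ if it carries at most $M$ bits from one mission to the next. The mission index and a random tape are free.*

**Definition 3** (PAC time-optimality)**.** *For finite $\epsilon_{rec}\ge0$, a learner is $(\epsilon_{rec},\delta)$-correct if, for every system, every sequence of initial states, and every $i$ with $t^*_{rec}(v_i)\le T$,*
$$\Pr[t^{\pi_i}_{rec}(v_i)-t^*_{rec}(v_i)\le\epsilon_{rec}]\ge1-\delta.$$

The overrun applies only to training, and policies are always judged against $T$. Our lower bound allows unlimited memory during a mission. Our algorithm obeys its memory bound at all times.

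A learner that stores $f$ has cost at most $nk$ with $\Delta=0$. It tries any untried pair $(x,a)$ whose state it knows how to reach within $T-1$ steps. When no such pair remains, it knows every trajectory of length at most $T$ from $v_i$.

## V. Safe Time-Optimal Overrun Search (STOS)

### A. Exact Backups without a Model

Distances to a target are normally computed by searching backward, which requires stored predecessors. We first replace this by forward searches.

Let $G$ be a directed graph on $b$ vertices with integer *exit costs* $e(x)$, and let
$$D(x)=\min_z\big(\operatorname{dist}(x,z)+e(z)\big).$$
An integer function $\ell$ is *consistent* if $\ell\le e$ and $\ell(x)\le1+\ell(y)$ on every edge. Consistency implies $\ell\le D$.

The procedure BACKUP starts from a consistent $\ell=\ell_0$ and an empty set $C$ of *certified* vertices. It takes the vertices $v$ in uniformly random order. Whenever $v\notin C$, it performs three steps.

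1) **Search.** Run A* from $v$ in $G-C$, with distances $g$. Maintain the minimum $\lambda$ of $g(x)+e(x)$ over scanned $x$, and of $g(x)+1+\ell(y)$ over edges from scanned $x$ to $y\in C$. Stop when no unscanned vertex has key at most $\lambda$. Let $E$ be the scanned set.
2) **Raise.** Set $\ell(x)\leftarrow\lambda-g(x)$ for all $x\in E$.
3) **Certify.** Scan $E$ again in decreasing order of $g$. Add $x$ to $C$ if $\ell(x)=e(x)$, or if it has a successor $y\in C$ with $\ell(x)=1+\ell(y)$. Otherwise increase $\ell(x)$ by 1.

**Lemma 1** (Random-Order Backup)**.** *BACKUP stores $O(b)$ words and always ends with $\ell=D$. It scans each vertex $x$ exactly $2N_x$ times, where*
$$N_x\le D(x)-\ell_0(x)+1\qquad\text{and}\qquad\mathbb E N_x\le1+\ln b.$$

*Proof.* We maintain three invariants:

- (a) $\ell$ is consistent.
- (b) $\ell=D$ on $C$.
- (c) $\ell(x)\le\ell(y)$ on every edge from $x\in C$ to $y\notin C$.

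*The search.* By (b), every candidate for $\lambda$ is at least $D(v)$. Take an optimal path from $v$ to an exit. Its initial segment outside $C$ has keys at most $D(v)$, so it is scanned before any vertex with a larger key. Its last vertex supplies the candidate $D(v)$. Hence
$$\lambda=D(v),\qquad E=\{x\notin C: g(x)+\ell(x)\le D(v)\}.\tag{3}$$
In particular, values never decrease. Edges whose tail is outside $E$ therefore keep (a) and (c).

*The invariants on $E$.* Consider the values just after step 2, and let $x\in E$. The definition of $\lambda$ gives $\ell(x)\le e(x)$. It also gives $\ell(x)\le1+\ell(y)$ for successors $y\in C$. The same inequality holds for successors $y\in E$, because $g(y)\le g(x)+1$. Any other successor satisfies $g(x)+1+\ell(y)>\lambda$, so $\ell(x)\le\ell(y)$.

Call an edge *tight* if $\ell(x)=1+\ell(y)$ at this moment. A tight edge from $x$ ends either in $C$, or at some $y\in E$ with $g(y)=g(x)+1$. Step 3 treats such a $y$ before $x$.

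If $x$ is not certified, then $\ell(x)<e(x)$ and all its tight successors have been incremented. Incrementing $x$ therefore preserves (a). If $x$ is certified, then $\ell(x)$ is the cost of a path to an exit, which gives (b). Its uncertified tight successors have been incremented, which gives (c).

After step 2 we have $\ell(v)=D(v)$. By (a), $v$ cannot be incremented, so it is certified. Thus $\ell=D$ at the end.

*Counting scans.* Let $N_x$ count the iterations with $x\in E$. Each one certifies $x$ or increases $\ell(x)$, which proves the first bound.

For the second, let $\psi(u)=D(u)-\operatorname{dist}(u,x)$, with value $-\infty$ if $x$ is unreachable from $u$. These numbers do not depend on the random order. Suppose that $x\in E$ in the iteration of $v$, and consider the values at the start of that iteration. Every earlier vertex $u$ lies in $C$, so each path from $u$ to $x$ has an edge leaving $C$. By (a)–(c) and (3),
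$$\psi(u)\le\ell(x)-1<D(v)-g(x)\le\psi(v).$$
So $v$ sets a strict record of $\psi$. The $j$-th vertex of a random order does so with probability at most $1/j$. Summing over $j$ proves the bound. □

In words, a search revisits a state only if its source gives a better lower bound for that state than every earlier source did.

If a simulator is available, apply Lemma 1 to all of $S^\circ$. Take $\ell_0=1$, with $e(x)=1$ when some action reaches the target and $e(x)=T+1$ otherwise. This yields an optimal policy for all initial states from at most $nk(4+2\ln n)$ expected transitions.

### B. Main Algorithm with Overrun

STOS stores a value $h(x)$, an action $\pi(x)$, and a flag marking $x$ as *open* or *settled*. Target states are settled with $h=0$, and unsafe states are settled with $h=T+1$. All other states start open with $h=1$.

Let $L=\lceil\log n\rceil$ and $\kappa=\lfloor\Delta/L\rfloor$. We may assume $\Delta\le LT$, since a larger overrun does not improve the bound below.

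---
**Algorithm 1** STOS (one mission)

**Input:** initial state $v$. **Output:** policy $\pi$.

1. If $v$ is settled, return $\pi$.
2. Let $g$ be the distance from $v$ through open states, and let $B_j=\{x\text{ open}:g(x)+h(x)\le T+j\kappa\}$.
3. Enumerate $B_0,B_1,\dots$ by A*, up to the first $j\ge1$ with $|B_j|\le2|B_{j-1}|$. Set $B=B_j$.
4. Scan $B$ to compute $e(x)=\min\big(\{T+1\}\cup\{1+h(f(x,a)):f(x,a)\notin B\}\big)$.
5. Run BACKUP on the transition graph induced on $B$, with $\ell_0=h$. Replace $h$ on $B$ by the result.
6. Scan $B$ in increasing order of $h$. Settle $x$ if $h(x)=T+1$, or if some action leads to a settled state of value $h(x)-1$. In the latter case, store that action as $\pi(x)$.
7. Return $\pi$.

---

A scan of $x$ takes $k$ episodes. Each follows the path from $v$ to $x$ found in line 3, and then tries one action.

**Theorem 1** (Time-Optimality and Cost of STOS)**.** *STOS is $(0,0)$-correct, stores $O(n)$ words, and uses episodes of length at most $T+\Delta$. On any sequence of missions, its cost is always at most $12nkT$, and its expected cost is at most*
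$$2nk\,(5+2\ln n)\left\lceil\frac{T\lceil\log n\rceil}{\Delta+1}\right\rceil.$$

*Proof.* We maintain two invariants for $x\in S^\circ$:

- (i) $1\le h(x)\le\min\{T+1,\ 1+\min_a h(f(x,a))\}$, and $h(x)\le T$ if $x$ is open.
- (ii) If $x$ is settled and $h(x)\le T$, then $f(x,\pi(x))$ is settled and has value $h(x)-1$.

By (i), $h\le t^*_{rec}$. By (ii), $\pi$ reaches the target safely in $h(x)$ steps from a settled $x$ with $h(x)\le T$. So $\pi$ is optimal at every settled state.

*Episode length.* An open $v$ lies in $B_0$. The size of the ball cannot more than double $L$ times, so $j\le L$. Scanning $x\in B$ thus takes episodes of length
$$g(x)+1\le g(x)+h(x)\le T+L\kappa\le T+\Delta.$$

*Invariants.* By (i), $h$ is a consistent input to BACKUP. Write $h'$ for the values after line 5. Lemma 1 gives $h'\ge h$ and
$$h'(x)=\min\{T+1,\ 1+\min_a h'(f(x,a))\}\qquad(x\in B).\tag{4}$$
Together with line 6, this preserves (i) and (ii).

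*Progress.* Suppose that $x\in B$ remains open. By (4), it has a successor of value $h'(x)-1$. That successor also remains open, or line 6 would have settled $x$. We repeat this step while we are in $B$. The values decrease, so after some $p$ steps we arrive at an open state $y\notin B$, with $h'(x)=p+h(y)$. Since $g(y)\le g(x)+p$,
$$g(x)+h'(x)\ \ge\ g(y)+h(y)\ >\ T+j\kappa.\tag{5}$$
For $x=v$, this contradicts $h'(v)\le T$. So $v$ is settled, and STOS is correct.

*Cost.* By (5), every state of $B_{j-1}$ is either settled or has its value raised by at least $\kappa+1$. Open values lie in $\{1,\dots,T\}$, so a state belongs to $B_{j-1}$ in at most $\lceil T/(\kappa+1)\rceil$ missions. Since $|B|\le2|B_{j-1}|$,
$$\sum_{\text{missions}}|B|\le2n\lceil T/(\kappa+1)\rceil.\tag{6}$$
A mission costs $k\sum_{x\in B}(3+2N_x)$ episodes. By Lemma 1, its expected cost is at most $k|B|(5+2\ln n)$. Combining this with (6) and $\kappa+1\ge(\Delta+1)/L$ proves the expected bound.

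Finally, $N_x\le h'(x)-h(x)+1$, and the values rise by at most $nT$ in total. So the cost never exceeds $k(5\cdot2nT+2nT)=12nkT$. □

Without overrun, a full search of a region may raise its values by only 1. With overrun, it settles or raises at least half of them by about $\Delta/\log n$.

### C. Random Initial States

**Theorem 2** (No Overrun for i.i.d. Initial States)**.** *If $v_1,\dots,v_J$ are i.i.d. from any distribution, then STOS with $\Delta=0$ has expected cost at most $2nk(5+2\ln n)\ln(J+1)$.*

*Proof.* Fix a state $x$, and let $g_u$ be the current distance from $u$ through open states. Call $u$ *active* if $u$ and $x$ are open and $g_u(x)+h(x)\le T$. Then $x\in B$ exactly when the initial state is active. Both $g_u(x)$ and $h(x)$ only increase, so the active set only shrinks. Let $p_t$ be its probability before mission $t$.

Suppose an active $u$ is drawn. By (5), a state $u'$ can remain active only if $g_{u'}(x)<g_u(x)$ held before the mission. Two independent draws are both active and satisfy this strict inequality with probability at most $p_t^2/2$. Hence
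$$\mathbb E[p_{t+1}\mid\text{past}]\le(1-p_t)p_t+p_t^2/2=p_t-p_t^2/2.$$
Jensen's inequality and induction give $\mathbb Ep_t\le2/(t+1)$. So $x$ lies in $B$ at most $2\ln(J+1)$ times in expectation. Each time contributes at most $k(5+2\ln n)$ expected episodes. □

With uniform resets, $J=\lceil n\ln(n/\delta)\rceil$ missions settle every state with probability at least $1-\delta$. The final policy is then exactly time-optimal from all initial states at once.

## VI. Hard Instances

We now make the example of Section IV-A precise. We first bound the cost of one search of the hall, then build the system, and then prove the lower bound. Throughout, $\eta=1/100$.

### A. Searching a Table with Advice

Let $F$ be a table with $2m$ rows and $r$ columns, whose entries are independent and uniform in $[w]$. Let $\sigma$ be any $M$-bit function of $F$. Independently, draw a uniform $y$-element set $Y\subset[w]$ and a uniform set $W$ of $m$ rows.

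A cell is a *hit* if its entry lies in $Y$. Let $U$ consist of the hit-free rows of $W$, together with the row of one uniformly chosen hit in $W$, if there is one. Put $\rho=y/w$.

**Lemma 2** (Advice Does Not Locate a Hit)**.** *Suppose that $K\ge2^{1/\eta}$ and*
$$r\rho\le\eta,\qquad mr\rho\ge\eta^{-2},\qquad y\ge rK^2/\eta^2,\qquad M\le\eta\,mr\log K.\tag{7}$$
*Let a deterministic algorithm receive $(\sigma,Y,U)$ and adaptively read cells in the rows of $U$, at most $\eta mr$ cells on any input. With probability at least $1-7\eta$, $W$ contains a hit and the algorithm reads none.*

*Proof.* *Step 1: planting the hit.* Define a law $P_0$ as follows. Draw $F,Y,W$ as above, and then a uniform cell $(u,c^*)\in W\times[r]$. Run the algorithm with $U$ equal to the hit-free rows of $W$ together with $u$. Let $P_1$ be $P_0$ conditioned on $F_{uc^*}\in Y$.

Let $X\sim\mathrm{Bin}(mr,\rho)$ be the number of hits in $W$. Under $P_1$, the triple $(F,Y,W)$ has density $X/(mr\rho)$ with respect to its true law. Given this triple, $(u,c^*)$ is a uniform hit in $W$. So probabilities under $P_1$ and under the true law differ by at most
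$$\mathbb E\,|1-X/(mr\rho)|\le(mr\rho)^{-1/2}\le\eta.$$
Under $P_1$, row $u$ has a second hit with probability at most $r\rho\le\eta$. Let $Q\subset[r]$ be the set of columns read in row $u$. It now suffices to prove that $P_1(c^*\notin Q)\ge1-5\eta$. All expectations and entropies below refer to $P_0$.

*Step 2: few cells of row $u$ are read.* If row $u$ has no hit, the run is the one whose input $U$ is the set of hit-free rows of $W$. That run does not depend on $u$, which is uniform among $m$ rows. Row $u$ has a hit with probability at most $\eta$. Hence
$$\mathbb E|Q|\le\eta mr/m+\eta r=2\eta r.\tag{8}$$

*Step 3: little is known about row $u$.* Let $Z=(\sigma,W,u,F_{W\setminus\{u\}})$. For an independent uniform ordering $\varphi$ of all $2m$ rows, set
$$\theta_j=r\log w-H\big(F_{\varphi(j)}\mid\sigma,\varphi,F_{\varphi(1)},\dots,F_{\varphi(j-1)}\big)\ \ge 0.$$
These numbers are nondecreasing, by symmetry and because conditioning reduces entropy. By the chain rule, they sum to $H(F)-H(F\mid\sigma)\le M$. Therefore
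$$r\log w-H(F_u\mid Z)=\theta_m\le M/m.\tag{9}$$

For a fixed $q\subset[r]$ and $c\notin q$, let $\mu_{q,c}$ be the conditional law of $F_{uc}$ given $Z$ and the entries of row $u$ in the columns $q$. These laws are functions of $(Z,F_u)$, so they are jointly independent of $Y$.

Given $(Z,Y)$, the algorithm is a decision tree on $F_u$. Reaching a given leaf is exactly the event that the cells queried on the way have given values. So $\mu_{Q,c}$ is the law of an unread entry $F_{uc}$ given $Z$, $Y$ and the leaf. The answer sequences form a prefix-free code over $[w]$, so the leaf has conditional entropy at most $\mathbb E|Q|\log w$. Subadditivity gives
$$H(F_u\mid Z)=H(F_u\mid Z,Y)\le\mathbb E|Q|\log w+\mathbb E\sum_{c\notin Q}H(\mu_{Q,c}).$$
With (9), this yields
$$\mathbb E\sum_{c\notin Q}\operatorname{def}(\mu_{Q,c})\le M/m.\tag{10}$$

*Step 4: the unread cells keep their share of the hits.* Define the measures
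$$\nu_q(z)=\frac1r\sum_{c\notin q}\min\{\mu_{q,c}(z),K/w\}.$$
By (1), (8) and (10),
$$\mathbb E\,\nu_Q([w])\ge1-2\eta-\frac{M/(mr)+1}{\log K}\ge1-4\eta.$$
The set $Q$ depends on $Y$, so we apply (2) to all $2^r$ functions $w\nu_q$, conditionally on $(Z,F_u)$. This gives
$$\mathbb E\,\nu_Q(Y)/\rho\ge\mathbb E\,\nu_Q([w])-K\sqrt{r/y}\ge1-5\eta.$$
Under $P_0$, the column $c^*$ is independent of all other variables. Hence
$$P_1(c^*\notin Q)=\frac1{r\rho}\,\mathbb E\sum_{c\notin Q}\mathbf 1[F_{uc}\in Y]=\frac1{r\rho}\,\mathbb E\sum_{c\notin Q}\mu_{Q,c}(Y)\ge\frac{\mathbb E\,\nu_Q(Y)}{\rho}\ge1-5\eta.\qquad\square$$

The random half $W$ is important. If every hit-free row were in $U$, short checksums of the row indices could identify the exceptional row.

### B. Construction

Assume that $2\log n\le T$, that $kT^2\le n^{1/3}$, and that $n$ is sufficiently large. There are $R$ missions, with
$$R=\Big\lceil\frac{T}{2(\Delta+1)}\Big\rceil,\qquad t_i=1+(i-1)(\Delta+1)<1+T/2\quad(i\in[R]).$$
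Let $\alpha\ge1$ be least with $r:=k^\alpha\ge R$, so that $r\le kR$. Set
$$m=\lfloor nk/(32r)\rfloor,\qquad K=n^{1/8},\qquad y=\lceil rK^2/\eta^2\rceil,\qquad w=200rRy.$$
Let $\beta$ be least with $k^\beta\ge4m$. Then $k^{\alpha+\beta}<4mrk\le nk^2/8$, so $\alpha+\beta<\log n-1<T-t_i$.

Draw a uniform table $F\in[w]^{4m\times r}$. Independently, draw uniform disjoint $y$-element sets $Y_1,\dots,Y_R\subset[w]$. A row is *live at $i$* if it has no entry in $Y_1\cup\dots\cup Y_{i-1}$. If at least $2m$ rows are live at $i$, form $U_i$ from the first $2m$ of them and $Y_i$ as in Section VI-A, using fresh randomness. Otherwise let $U_i=\emptyset$.

The system has a target state, an unsafe state, and three kinds of components.

1) **Corridors.** Each $z\in[w]$ has states $(z,1),\dots,(z,t_R)$. Every action moves one state forward, and from the last state to the unsafe state. The exception is that for $z\in Y_i$, every action at $(z,t_i)$ moves to the target.
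2) **Hall.** Each row $u$ is a complete $k$-ary tree with $r$ action sequences of length $\alpha$. The $c$-th sequence leads from its root to $(F_{uc},1)$.
3) **Entrances.** From $v_i$, a path of $T-t_i-\alpha-\beta$ steps leads to a $k$-ary tree that keeps the first $4m$ action sequences of length $\beta$. The $u$-th sequence leads to the root of row $u$ if $u\in U_i$. All other sequences lead to the unsafe state.

The hall has at most $8mr/k\le n/4$ states. The entrances have at most $R(8m/k+T)\le n/4+T^2$ states. The corridors have at most $wT=O(k^2T^4K^2)=O(n^{11/12})$ states. The total is below $n$, and we pad with unsafe states. The names of the states do not depend on the random choices.

### C. Results

**Theorem 3** (Cost of Stopping Early)**.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $T\ge2\log n$, $kT^2\le n^{1/3}$ and $\Delta\ge0$. For every $(\epsilon_{rec},1/2)$-correct learner with memory $M\le10^{-5}nk\log n$, some system and some fixed sequence of initial states force expected cost at least*
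$$c_0\,nk\Big(1+\frac{T}{\Delta+1}\Big).$$

*Proof.* Present $v_1,\dots,v_R$ in the random system above. From $v_i$, an action at $(z,t)$ is step number $T-t_i+t$. So during mission $i$, the learner can act at $(z,t)$ only if $t\le t_i+\Delta$. It therefore observes nothing about $Y_{i+1},\dots,Y_R$. Each episode of mission $i$ can be simulated from $Y_1,\dots,Y_i$ and $U_i$ by reading at most one cell, which lies in a row of $U_i$.

The rows of $U_i$ are live at $i$. So a trajectory from $v_i$ can meet the deadline only through a cell with entry in $Y_i$, and any such cell in a row of $U_i$ gives reaching time $T$.

A row fails to be live at $i$ with probability at most $rRy/w=1/200$. By Markov's inequality, at least $2m$ rows are live with probability at least $0.99$.

On this event, condition on $Y_1,\dots,Y_{i-1}$ and on the set of live rows. Also condition on all rows other than the first $2m$ live ones, on the random seeds used to form $U_1,\dots,U_{i-1}$, and on the learner's tape. The remaining entries are independent and uniform on an alphabet of size $w'=w-(i-1)y\ge w/2$. The set $Y_i$ is an independent uniform $y$-element subset of that alphabet. The memory at the start of mission $i$ is an $M$-bit function of the remaining entries.

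This is the setting of Lemma 2 with $\rho=y/w'$. For large $n$ we have $K\ge2^{1/\eta}$, $mr\ge nk/64$ and $m/R\ge n/(64T^2)$. Hence
$$r\rho\le\frac1{100R}\le\eta,\qquad mr\rho\ge\frac{m}{200R}\ge\eta^{-2},\qquad\eta\,mr\log K\ge\frac{nk\log n}{51200}\ge M.$$
Together with the choice of $y$, this verifies (7).

Let $N=\lfloor\eta mr\rfloor$. Simulate mission $i$, and stop if the learner asks for its $N$-th episode. If it outputs a policy earlier, simulate that policy once for at most $T$ steps. This reads at most $N$ cells.

By Lemma 2, with probability at least $0.99\cdot0.93>0.9$, the mission is feasible and the simulation reads no hit. In that case, either the learner uses at least $N$ episodes or its policy has reaching time $\infty$. By correctness, the probability that the mission is feasible and the policy fails is at most $1/2$. So the mission uses at least $N$ episodes with probability at least $0.4$.

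The expected total cost is therefore at least $0.4RN$, and some fixed system attains this value. The claim follows from $N=\Omega(nk)$ and $R\ge\frac13\big(1+\frac T{\Delta+1}\big)$. □

We draw three consequences, all in the parameter range of Theorem 3.

1) For every memory size between a sufficiently large constant times $n\log n$ and $10^{-5}nk\log n$ bits, the optimal cost is $\tilde\Theta(nk(1+T/(\Delta+1)))$. At $\Delta=0$ it is $\Theta(nkT)$. Within this range, more memory saves at most logarithmic factors.
2) The PAC relaxation saves no more than that. The upper bound has $\epsilon_{rec}=\delta=0$, while the lower bound allows any finite $\epsilon_{rec}$ and $\delta=1/2$.
3) A Q-table of integer reaching times takes $nk\lceil\log(T+2)\rceil$ bits. Theorem 3 thus covers every update rule for such a table when $T$ is at most a sufficiently small power of $n$. A table with $\log n$ bits per entry can encode $f$ itself and is not covered.

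## VII. Conclusion

Stopping training episodes at the deadline is harmless for a learner that stores the dynamics, but it can cost a model-free learner a factor of $T$. An overrun of $\Delta$ steps reduces this factor to $1+T/(\Delta+1)$, up to logarithms, and no model-free learner does better. Sampling the initial states independently removes the factor without any overrun.

Our upper bounds require a finite system and repeated episodes from the current initial state. It remains open to extend them to continuous dynamics, or to initial states that change after every episode. It is also open to close the $\log^2 n$ gap and to extend the lower bound beyond $kT^2\le n^{1/3}$.
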